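\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\EP}{\mathsf{E}_\mathsf{P}}
\newcommand{\EQ}{\mathsf{E}_\mathsf{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\set}[1]{\mathcal{#1}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title{Testing Against Independence:\\A Short Proof and an Elementary Example}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the Lapidoth--Pfister theorem on the error exponents that can be attained when a known joint distribution is tested against all product distributions.
The two error probabilities are merged into one weighted sum, which is bounded from above by counting types and from below by Jensen's inequality.
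The converse uses no types, typical sets, or tilted distributions.
The R\'enyi formulas for the biconjugates of the error-exponent functions are then recovered.
That these functions can be nonconvex, which was originally established by a computer check of more than a million cases, is proved by hand with a new $3 \times 3$ example.
\end{abstract}

\section{Introduction}

Fix a probability mass function (PMF) $P$ on the product $\set{Z} = \set{X} \times \set{Y}$ of two finite sets, and write $\set{Q}$ for the set of all product PMFs $Q_X Q_Y$ on $\set{Z}$.
A test $T_n$ sees $n$ IID samples $Z_i = (X_i,Y_i)$ and outputs the label of one of the following hypotheses:
\begin{itemize}
\item[0)] The law of the samples is $P$.
\item[1)] The law of the samples is an unknown member of $\set{Q}$.
\end{itemize}

Following Lapidoth and Pfister \cite{LP}, we say that a sequence of tests achieves $(\EP,\EQ) \in \reals^2$ if
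\begin{align}
\liminf_{n \to \infty} -\frac{1}{n} \log P^{\times n}[T_n = 1] &> \EP,\label{eq:defp}\\
\liminf_{n \to \infty} \inf_{Q \in \set{Q}} -\frac{1}{n} \log Q^{\times n}[T_n = 0] &> \EQ,\label{eq:defq}
\end{align}
and we call the pair achievable if some sequence of deterministic tests achieves it.
Here $P^{\times n}$ is the $n$-fold product of $P$, and logarithms are to base $e$.
For a PMF $R$ on $\set{Z}$ with marginals $R_X$ and $R_Y$, let $I(R) \triangleq D(R\|R_X R_Y)$ be its mutual information.

Our main purpose is to simplify the proof of the following theorem.

\begin{Theorem}[{\cite[Theorem~1]{LP}}]
\label{thm:main}
The pair $(\EP,\EQ)$ is achievable exactly when every PMF $R$ on $\set{Z}$ satisfies
\begin{equation}
D(R\|P) > \EP \quad\text{or}\quad I(R) > \EQ.\label{eq:condition}
\end{equation}
Randomized tests achieve no further pairs.
\end{Theorem}

The proof consists of an upper and a lower bound on a single quantity, both valid for every $n$.
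It needs no assumption on the support of $P$ and no separate treatment of boundary pairs.

Let $\EP(r)$ be the supremum of all $p$ for which $(p,r)$ is achievable, and let $\EQ(p)$ be the supremum of all $r$ for which $(p,r)$ is achievable.
With $\inf \emptyset = +\infty$, these error-exponent functions are given by

\begin{Corollary}[{\cite[Corollary~2]{LP}}]
\label{cor:functions}
For real $r$ and $p$,
\begin{align}
\EP(r) &= \inf \{D(R\|P) : I(R) \le r\},\label{eq:ep}\\
\EQ(p) &= \inf \{I(R) : D(R\|P) \le p\}.\label{eq:eq}
\end{align}
\end{Corollary}

Their Fenchel biconjugates are determined by the R\'enyi measure of dependence $J_\alpha(P)$; the definitions are recalled in Section~\ref{sec:preliminaries}.

\begin{Theorem}[{\cite[Theorems~3 and~13]{LP}}]
\label{thm:renyi}
For real $r$ and $p$,
\begin{align}
\EP^{**}(r) &= \sup_{\alpha \in (0,1]} \frac{1 - \alpha}{\alpha} \bigl(J_\alpha(P) - r\bigr),\label{eq:epbi}\\
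\EQ^{**}(p) &= \sup_{\alpha \in [0,1)} \Bigl[J_\alpha(P) - \frac{\alpha}{1 - \alpha} \, p\Bigr].\label{eq:eqbi}
\end{align}
Each error-exponent function coincides with its biconjugate exactly when it is convex.
\end{Theorem}

Convexity can fail.
In \cite[Example~14]{LP}, this is certified by covering $\set{Q}$ with $1\,323\,238$ cells and treating each cell with interval arithmetic.
Example~\ref{exa:nonconvex} below reaches the same conclusion for a different PMF on the same alphabets, and its proof has two cases.

Section~\ref{sec:preliminaries} collects definitions and two standard identities;
Section~\ref{sec:related} compares our arguments with earlier ones;
Section~\ref{sec:pairs} proves Theorem~\ref{thm:main} and its corollary;
Section~\ref{sec:renyi} proves Theorem~\ref{thm:renyi}; and
Section~\ref{sec:example} presents the example, which the Appendix extends to PMFs of full support.

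\section{Preliminaries}
\label{sec:preliminaries}

We write $H(R)$ for entropy and $h(t)$ for the binary entropy function.
The relative entropy is
\begin{equation}
D(R\|S) \triangleq \sum_{z \,:\, R(z) > 0} R(z) \log \frac{R(z)}{S(z)},
\end{equation}
with value $+\infty$ if a denominator vanishes.
It is nonnegative, and it is zero only for $R = S$.
Let $\set{R}$ be the set of PMFs that vanish wherever $P$ does.
This set is compact, $D(\cdot\|P)$ and $I(\cdot)$ are finite and continuous on it, and $D(\cdot\|P) = +\infty$ outside it.

The notions in this paragraph play no role in the proof of Theorem~\ref{thm:main}.
For $\alpha \in (0,1)$, the measure of dependence of \cite{TwoMeasures} is
\begin{equation}
J_\alpha(P) \triangleq \min_{Q \in \set{Q}} \frac{1}{\alpha - 1} \log \sum_{z \in \set{Z}} P(z)^\alpha Q(z)^{1 - \alpha},\label{eq:defj}
\end{equation}
and its endpoint values are $J_0(P) \triangleq 0$ and $J_1(P) \triangleq I(P)$.
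The biconjugate $g^{**}$ of $g\colon \reals \to \reals \cup \{+\infty\}$ is the pointwise supremum of the affine functions that nowhere exceed $g$.
The Fenchel--Moreau theorem \cite[Theorem~4.2.1]{BorweinLewis} states that $g^{**} = g$ exactly when $g$ is convex and lower semicontinuous.

The type of a sequence $z^n \in \set{Z}^n$ is its empirical PMF.
Each symbol occurs between $0$ and $n$ times, so there are at most $(n+1)^{|\set{Z}|}$ types.
We use two familiar identities.

\begin{Lemma}
\label{lma:identities}
Let $R$ and $S$ be PMFs on $\set{Z}$, and let $z^n$ have type $\hat{R}$.
Then
\begin{align}
S^{\times n}(z^n) &= \hat{R}^{\times n}(z^n) \, e^{-n D(\hat{R}\|S)},\label{eq:likelihood}\\
I(R) &= \min_{Q \in \set{Q}} D(R\|Q).\label{eq:projection}
\end{align}
\end{Lemma}

\begin{proof}
The ratio $S^{\times n}(z^n) / \hat{R}^{\times n}(z^n)$ is the product of $(S(z)/\hat{R}(z))^{n \hat{R}(z)}$ over the symbols $z$ that occur in $z^n$, which gives \eqref{eq:likelihood}.
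Splitting the logarithm gives
\begin{equation*}
D(R\|Q_X Q_Y) = I(R) + D(R_X\|Q_X) + D(R_Y\|Q_Y),
\end{equation*}
and hence \eqref{eq:projection}.
\end{proof}

\section{Related Work}
\label{sec:related}

The tradeoff between the two exponents for simple hypotheses goes back to Hoeffding \cite{Hoeffding}, Csisz\'ar and Longo \cite{CsiszarLongo}, and Blahut \cite{Blahut}.
Hoeffding also showed that a single test is optimal against all alternatives.
Lapidoth and Pfister \cite[Lemmas~6--10]{LP} derive the direct half of Theorem~\ref{thm:main} from compactness and Sanov's theorem, with four tail bounds serving three tests.
Our Lemma~\ref{lma:upper} rests on the same classical counting argument, in the form of a bound on the sum of maximized likelihoods familiar from Shtarkov \cite{Shtarkov}.
Only the bookkeeping differs: one sum covers both errors and all three tests.

The main saving is in the converse, where a PMF $R$ that violates \eqref{eq:condition} must be turned into a lower bound on the errors.
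We know of three earlier routes.
The first, taken in \cite[Lemma~11]{LP}, approximates $R$ by types, controls both divergences along the approximation, distinguishes which decision prevails on each type class, and invokes the lower bound on the probability of a type class \cite[Lemma~2.6]{CsiszarKorner}.
The second applies the strong converse of Stein's lemma \cite[Corollary~1.2]{CsiszarKorner} twice, to $R$ against $P$ and to $R$ against $R_X R_Y$.
This moves the work into that lemma, whose usual proof restricts to a typical set and carries a slack parameter.
The third, due to Shannon, Gallager, and Berlekamp \cite{SGB}, estimates the log-likelihood ratio through its variance under a tilted distribution.
A recent version of it \cite[Appendix~B, proof of Lemma~2]{Augustin} uses the inequalities of Jensen and Cauchy--Schwarz.
To obtain Theorem~\ref{thm:main} this way, one must still replace $R$ by a suitable tilted PMF and handle the ends of the tilted family.

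Lemma~\ref{lma:lower} uses the same two inequalities as \cite{Augustin}, and we claim no novelty for that device.
We apply it under $R$ itself.
This removes the approximation, the typical set, and the tilting that the three routes respectively require.

Tomamichel and Hayashi \cite{TH} proved that $\EP(r)$ is given by a formula of the form \eqref{eq:epbi} when $r$ exceeds a critical rate, and Burri \cite{Burri} extended this to quantum states.
Exact exponents for compact convex hypotheses appear in \cite{MSW,VE}, but $\set{Q}$ is in general not convex.
The streamlined analysis of Hoeffding's test in \cite{GCG} concerns a fixed bound on the type~I error.

Section~\ref{sec:renyi} is a geometric rewording of the calculation in \cite[Section~V]{LP}; it also supplies the semicontinuity argument omitted there.
The idea of placing two competing sources on disjoint alphabets, used in Section~\ref{sec:example}, appears in Ahlswede's example of a discontinuous exponent in lossy source coding \cite{Ahlswede}; see also \cite{Jitsumatsu}.
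We are not aware of an earlier computer-free proof that $\EP(\cdot)$ can be nonconvex.

\section{The Achievable Pairs}
\label{sec:pairs}

Fix $(\EP,\EQ) \in \reals^2$.
We compare the weighted error of a test,
\begin{equation}
W_n \triangleq e^{n\EP} P^{\times n}[T_n = 1] + e^{n\EQ} \sup_{Q \in \set{Q}} Q^{\times n}[T_n = 0],
\end{equation}
with the number
\begin{equation}
\eta \triangleq \min_{R} \max \bigl\{D(R\|P) - \EP,\; I(R) - \EQ\bigr\}.\label{eq:eta}
\end{equation}
The minimum is over all PMFs on $\set{Z}$.
It is finite and attained in $\set{R}$, because the objective is continuous on that compact set and infinite elsewhere.
The next two lemmas show that the best possible $W_n$ is $e^{-n\eta + o(n)}$.

\begin{Lemma}
\label{lma:upper}
For every $n$, some deterministic test has
\begin{equation}
W_n \le (n+1)^{|\set{Z}|} \, e^{-n\eta}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $\hat{R}$ be the type of the observation $z^n$.
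By \eqref{eq:eta}, we can choose $T_n(z^n)$ so that
\begin{equation}
\begin{aligned}
T_n(z^n) = 1 &\quad\text{only if}\quad D(\hat{R}\|P) \ge \EP + \eta,\\
T_n(z^n) = 0 &\quad\text{only if}\quad I(\hat{R}) \ge \EQ + \eta.
\end{aligned}\label{eq:rule}
\end{equation}
By Lemma~\ref{lma:identities}, the number $e^{-n\eta} \hat{R}^{\times n}(z^n)$ is an upper bound on $e^{n\EP} P^{\times n}(z^n)$ in the first case, and on $e^{n\EQ} Q^{\times n}(z^n)$ for all $Q \in \set{Q}$ in the second.
Therefore
\begin{equation}
W_n \le e^{-n\eta} \sum_{z^n} \hat{R}^{\times n}(z^n).
\end{equation}
The sequences of any one type contribute a probability, hence at most one, to this sum.
\end{proof}

\begin{Lemma}
\label{lma:lower}
There is a finite $\sigma \ge 0$ such that, for every $n$, every deterministic or randomized test has
\begin{equation}
W_n \ge e^{-n\eta - \sigma\sqrt{n}/2}.
\end{equation}
\end{Lemma}

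\begin{proof}
Let $R \in \set{R}$ attain the minimum in \eqref{eq:eta}, and let $Q = R_X R_Y$.
Both $P$ and $Q$ are positive on the support of $R$.
Draw $Z^n$ from $R^{\times n}$, and put
\begin{align*}
U &\triangleq \sum_{i=1}^n \log \frac{R(Z_i)}{P(Z_i)} - n\EP,\\
V &\triangleq \sum_{i=1}^n \log \frac{R(Z_i)}{Q(Z_i)} - n\EQ.
\end{align*}
Then $\max\{\Ex U, \Ex V\} = n\eta$, and $U - V$ has variance $n\sigma^2$, where $\sigma^2$ is the variance of $\log (Q(Z_1)/P(Z_1))$.
Now
\begin{align}
W_n &\ge \sum_{z^n} \min \bigl\{e^{n\EP} P^{\times n}(z^n),\, e^{n\EQ} Q^{\times n}(z^n)\bigr\}\label{eq:lowera}\\
&\ge \Ex \, e^{-\max\{U,V\}}\label{eq:lowerb}\\
&\ge e^{-\Ex \max\{U,V\}},\label{eq:lowerc}
\end{align}
where \eqref{eq:lowera} holds because at each $z^n$ the test incurs a convex combination of the two numbers in braces;
\eqref{eq:lowerb} discards the sequences outside the support of $R^{\times n}$; and
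\eqref{eq:lowerc} is Jensen's inequality.
Finally, $2\max\{u,v\} = u + v + |u - v|$, and $\Ex|U - V| \le |\Ex U - \Ex V| + \sigma\sqrt{n}$ by the Cauchy--Schwarz inequality.
Hence $\Ex \max\{U,V\} \le n\eta + \sigma\sqrt{n}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $W_n$ is within a factor of two of its larger summand, \eqref{eq:defp} and \eqref{eq:defq} together say that $\liminf_{n \to \infty} -\frac{1}{n} \log W_n > 0$.
If $\eta > 0$, the deterministic tests of Lemma~\ref{lma:upper} satisfy this.
If $\eta \le 0$, then by Lemma~\ref{lma:lower} no tests do, even with randomization.
Because the minimum in \eqref{eq:eta} is attained, $\eta > 0$ is equivalent to \eqref{eq:condition} holding for every $R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:functions}]
By Theorem~\ref{thm:main}, $(p,r)$ is achievable exactly when $p < D(R\|P)$ for all $R$ with $I(R) \le r$.
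Taking the supremum over $p$ gives \eqref{eq:ep}.
Exchanging the roles of the coordinates gives \eqref{eq:eq}.
\end{proof}

\begin{Remark}
The three tests of \cite[Lemmas~8--10]{LP} all obey \eqref{eq:rule}, so each achieves every achievable pair.
The empirical mutual information test outputs $1$ exactly when $I(\hat{R}) < \EQ + \eta$, and Hoeffding's test outputs $0$ exactly when $D(\hat{R}\|P) < \EP + \eta$.
By Lemma~\ref{lma:identities}, the generalized log-likelihood ratio per sample is $I(\hat{R}) - D(\hat{R}\|P)$.
Comparing it with $\EQ - \EP$ selects the larger of the two terms in \eqref{eq:eta} at $\hat{R}$, which is at least $\eta$.
\end{Remark}

\section{The Biconjugates and $J_\alpha(P)$}
\label{sec:renyi}

By Theorem~\ref{thm:main}, the pairs that are not achievable form the set
\begin{equation}
\set{N} = \bigcup_{R \in \set{R}} \bigl[D(R\|P), \infty\bigr) \times \bigl[I(R), \infty\bigr).\label{eq:defn}
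\end{equation}
Theorem~\ref{thm:renyi} amounts to finding the supporting lines of $\set{N}$.
They are given by the following lemma, whose proof reproduces the identity behind \cite[Theorem~30]{VEH}.

\begin{Lemma}
\label{lma:support}
For every $\alpha \in [0,1]$,
\begin{equation}
\min_{R \in \set{R}} \bigl[\alpha D(R\|P) + (1 - \alpha) I(R)\bigr] = (1 - \alpha) J_\alpha(P).
\end{equation}
\end{Lemma}

\begin{proof}
At the endpoints both sides vanish: take a point mass in $\set{R}$ for $\alpha = 0$, and $R = P$ for $\alpha = 1$.
Let $\alpha \in (0,1)$, $Q \in \set{Q}$, and $C \triangleq \sum_z P(z)^\alpha Q(z)^{1-\alpha}$.
If $C > 0$, then $S \triangleq P^\alpha Q^{1-\alpha} / C$ lies in $\set{R}$, and
\begin{equation*}
\alpha D(R\|P) + (1 - \alpha) D(R\|Q) = D(R\|S) - \log C.
\end{equation*}
The minimum of the left side over $R \in \set{R}$ is thus $-\log C$.
This remains true for $C = 0$, when $P$ and $Q$ have disjoint supports and the left side is always infinite.
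Now minimize over $Q$, using \eqref{eq:projection} and \eqref{eq:defj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
The infima in Corollary~\ref{cor:functions} are attained whenever they are finite, so
\begin{equation}
\set{N} = \{(p,r) : p \ge \EP(r)\} = \{(p,r) : r \ge \EQ(p)\}.\label{eq:epigraph}
\end{equation}
Hence the affine function $r \mapsto b - sr$ nowhere exceeds $\EP(\cdot)$ exactly when $p + sr \ge b$ throughout $\set{N}$.
By \eqref{eq:defn}, this means that $s \ge 0$ and $b \le \min_{R \in \set{R}} [D(R\|P) + s I(R)]$.
Write $s = (1-\alpha)/\alpha$ with $\alpha \in (0,1]$.
The minimum equals $s J_\alpha(P)$ by Lemma~\ref{lma:support}, which proves \eqref{eq:epbi}.

Likewise, $p \mapsto b - sp$ nowhere exceeds $\EQ(\cdot)$ exactly when $s \ge 0$ and $b \le \min_{R \in \set{R}} [s D(R\|P) + I(R)]$.
For $s = \alpha/(1-\alpha)$ with $\alpha \in [0,1)$, this minimum is $J_\alpha(P)$, which proves \eqref{eq:eqbi}.

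The achievable pairs form an open set, because \eqref{eq:defp} and \eqref{eq:defq} are strict.
Thus $\set{N}$ is closed, and by \eqref{eq:epigraph} both error-exponent functions are lower semicontinuous.
The last claim now follows from the Fenchel--Moreau theorem.
\end{proof}

\section{A Nonconvex Example Verified by Hand}
\label{sec:example}

\begin{Example}
\label{exa:nonconvex}
On $\set{X} = \set{Y} = \{1,2,3\}$, let
\begin{equation}
P = \frac{1}{16} \begin{pmatrix} 7 & 0 & 0\\ 0 & 3 & 3\\ 0 & 3 & 0 \end{pmatrix},
\end{equation}
and put $c \triangleq \log \frac{16}{7}$.
There is an $r_0 \in (0,\frac{1}{5})$ such that
\begin{align}
\EP(0) &\le c,\label{eq:exa}\\
\EP(\tfrac{1}{5}) &\le c - \log \tfrac{9}{7} < c - \tfrac{1}{4},\label{eq:exb}\\
\EP(r) &\ge c - \tfrac{5}{4} r \qquad \text{for } 0 < r < r_0.\label{eq:exc}
\end{align}
For these $r$, it follows that
\begin{equation}
\EP(r) > (1 - 5r) \, \EP(0) + 5r \, \EP(\tfrac{1}{5}) \ge \EP^{**}(r).
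\end{equation}
Thus $\EP(\cdot)$ is nonconvex and exceeds the R\'enyi expression in \eqref{eq:epbi} on all of $(0,r_0)$.
\end{Example}

The isolated cell $(1,1)$ competes with the block $\set{L} \triangleq \{(2,2),(2,3),(3,2)\}$.
Spreading all the mass uniformly over $\set{L}$ lowers the divergence by more than $\frac{5}{4}$ times the mutual information it creates.
Moving only a little mass does not, because $X$ and $Y$ then also share the information about which block was chosen.

\begin{proof}
The point mass $\Delta$ at $(1,1)$ has $I(\Delta) = 0$ and $D(\Delta\|P) = c$, so \eqref{eq:ep} gives \eqref{eq:exa}.
The uniform PMF on $\set{L}$ has mutual information $\frac{1}{3} \log \frac{27}{16} < \frac{1}{5}$, and its divergence from $P$ is $c - \log \frac{9}{7}$, which gives \eqref{eq:exb}.
(For the two numerical comparisons, use $e^x > 1 + x + \frac{x^2}{2}$ at $x = \frac{3}{5}$ and $\log \frac{1+x}{1-x} > 2x$ at $x = \frac{1}{8}$.)

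For \eqref{eq:exc}, let $\rho$ be the minimum of $I(S)$ over the compact set of PMFs $S$ on $\set{L}$ with $H(S) \ge \log \frac{7}{3}$.
A product PMF supported in $\set{L}$ has at most two atoms and hence entropy at most $\log 2$, so $\rho > 0$.
The uniform PMF shows that $\rho < \frac{1}{5}$.
Put $r_0 \triangleq \rho/2$.

Every $R \in \set{R}$ can be written as $(1-t) \Delta + t S$ with $t \in [0,1]$ and $S$ a PMF on $\set{L}$.
Then $H(R) = h(t) + t H(S)$, and the same relation holds for each marginal.
Consequently,
\begin{align}
I(R) &= h(t) + t \, I(S),\label{eq:blocki}\\
c - D(R\|P) &= h(t) + t \bigl(H(S) - \log \tfrac{7}{3}\bigr).\label{eq:blockd}
\end{align}
Suppose that $I(R) \le r < r_0$.
By \eqref{eq:blocki}, $h(t) \le r$.
It therefore suffices to show that the last term of \eqref{eq:blockd} is at most $h(t)/4$.
\begin{itemize}
\item If $t \le \frac{1}{2}$, then $h(t) \ge 2t \log 2$ by concavity.
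Since $H(S) \le \log 3$ and $\frac{9}{7} < \sqrt{2}$, the term is at most $\frac{t}{2} \log 2 \le h(t)/4$.
\item If $t > \frac{1}{2}$, then $I(S) \le 2r < \rho$ by \eqref{eq:blocki}.
Hence $H(S) < \log \frac{7}{3}$, and the term is negative.
\end{itemize}
In both cases $D(R\|P) \ge c - \frac{5}{4} r$, and \eqref{eq:ep} gives \eqref{eq:exc}.
\end{proof}

\begin{Remark}
\label{rmk:scope}
Three comments concern the scope of the example.
\begin{itemize}
\item By \eqref{eq:epigraph}, either error-exponent function is convex exactly when $\set{N}$ is.
Hence $\EQ(\cdot)$ is nonconvex as well.
\item The zeros of $P$ are inessential: $\EP(\cdot)$ is nonconvex for every null hypothesis close enough to $P$, including those of full support.
This is proved in the Appendix.
\item Example~\ref{exa:nonconvex} replaces \cite[Example~14]{LP} as a proof that convexity can fail.
It does not reprove the numerical bounds given there for that particular PMF.
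\end{itemize}
\end{Remark}

\appendix

\begin{proof}[Proof of the second item of Remark~\ref{rmk:scope}]
Let $P_k \to P$, let $g_k$ be the function \eqref{eq:ep} with $P_k$ in place of $P$, and fix $r \in (0,r_0)$.
The two PMFs used for \eqref{eq:exa} and \eqref{eq:exb} lie in $\set{R}$, so their divergences from $P_k$ converge to their divergences from $P$.
Thus
\begin{equation*}
\limsup_{k \to \infty} g_k(0) \le c, \qquad \limsup_{k \to \infty} g_k(\tfrac{1}{5}) \le c - \log \tfrac{9}{7}.
\end{equation*}
Let $R_k$ attain $g_k(r)$.
Pass to a subsequence along which $g_k(r)$ tends to its lower limit and $R_k$ tends to some $R$; then $I(R) \le r$.
Relative entropy is jointly lower semicontinuous, because $(a,b) \mapsto a \log (a/b)$ is lower semicontinuous on $[0,1]^2$ with the usual boundary conventions.
Hence
\begin{equation*}
\liminf_{k \to \infty} g_k(r) \ge D(R\|P) \ge \EP(r) \ge c - \tfrac{5}{4} r.
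\end{equation*}
The lower limit of $g_k(r) - (1-5r) \, g_k(0) - 5r \, g_k(\frac{1}{5})$ is therefore at least $5r (\log \frac{9}{7} - \frac{1}{4}) > 0$, so $g_k$ is nonconvex for all large $k$.
As the sequence $P_k$ was arbitrary, nonconvexity holds in a neighborhood of $P$.
\end{proof}

\end{document}
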